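\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{On Private Risk Aversion in First-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study symmetric equilibria of first-price auctions in which each bidder privately knows both her value and her concave utility function. Types are i.i.d., values reach down to the reserve price, and bidders are not arbitrarily insensitive to price. Although higher bids are safer, making bidders more risk averse can lower the whole distribution of bids. If the initial bid distribution is one that risk-neutral bidders could have generated, every increase in risk aversion weakly raises it. Every other smooth bid distribution with a positive density is the unique equilibrium of some population for which an increase in risk aversion lowers it. The seller always keeps more than half of her expected revenue, and one half is sharp for every number of bidders.
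\end{abstract}

\maketitle

\noindent\textbf{\textit{JEL Classifications:}} D44; D81

\section{Introduction}

That risk aversion raises bids in a first-price auction is one of the best-known predictions of auction theory.\footnote{See \citet{holt}, \citet{rs}, and \citet{mr}.} It underlies the case for sealed bidding, a leading explanation of overbidding in the laboratory, and much structural work. \citet{pw} trace it to a property of individual bids. When a bidder knows her value and her outside option, a higher bid is \emph{safer} than a lower one in the sense of \citet{safety}: whatever her beliefs, if she prefers the higher bid, she still prefers it after becoming more risk averse. They then carry this force into equilibrium, assuming, as the classic papers do, that all bidders share one utility function.

A bidder's attitude toward risk, however, is seldom known to her rivals. Neither is her wealth, so even a common utility over final wealth induces privately known preferences over auction gains. Private risk attitudes have been part of the experimental literature since \citet{csw82,csw88}. With them, each bid is exactly as safe as before, but types can no longer be ranked by how much they like to bid. Does a more risk-averse population still bid more? If not, how much can the seller lose?

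We answer both questions for i.i.d.\ types and symmetric equilibria. Values and concave utility functions may have any joint distribution, provided that values reach down to the reserve price and that bidders' sensitivity to price is bounded below.

The first answer is a criterion that can be read from bid data. Call a bid distribution \emph{regular} if some risk-neutral population could have generated it. This is the monotonicity condition of \citet{gpv00}.\footnote{See \citet{hllt} for tests of monotonicity restrictions of this kind. Models with risk aversion place much weaker restrictions on bids \citep{gpv09}.} If the initial bid distribution is regular, then any type-by-type increase in risk aversion weakly raises every quantile of bids, in every equilibrium. Conversely, every smooth irregular distribution with a positive density is the unique equilibrium of some population in which making one type more risk averse lowers bids in the sense of first-order stochastic dominance (Theorem~\ref{thm:bids}). Thus smooth bid data guarantee the classic comparative static exactly when they are consistent with risk neutrality. Regularity holds, for instance, if values are uniform and independent of bidders' differentiable utility functions, however those are distributed (Proposition~\ref{prop:prim}).

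The second answer is a universal bound. An increase in risk aversion always leaves the seller more than half of her expected revenue, and for no number of bidders can one half be improved (Theorem~\ref{thm:rev}). The loss approaches one half in auctions where participation is rare, all participants have the same value, equilibrium is unique, and only an arbitrarily small share of participants become more risk averse.

The reversal comes from re-sorting. The price of a little more winning probability is set by the types who compete at that margin. A type that becomes more risk averse may leave for a higher margin, and the types it displaces may compete less hard at the margin it left. To limit this effect without ordering types, we show that whenever a bidder lowers her bid, a single risk-neutral bidder would have made the same two choices from the bids in between.

The closest earlier work is \citet{cg}, who also allow arbitrary types and also study them through fictitious risk-neutral bidders. They show that the first-price auction outperforms the second-price auction when bidders are risk averse. That result compares a risk-averse population with a benchmark. We compare two risk-averse populations, and the risk-neutral benchmark is one of our regular starting points. \citet{lebrun98,lebrun02} and \citet{hk} study the comparative statics of first-price auctions in the distributions of one-dimensional values. Our results complement the equilibrium theorem of \citet[Theorem~4.2]{pw}, which requires a common utility function but permits correlated values.

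\section{Auxiliary Results}\label{sec:aux}

One good is sold by first-price auction to \(n\ge2\) bidders. The reserve price is normalized to zero, and ties are broken uniformly. Each bidder privately observes her type \(\theta\), drawn independently from a common Borel distribution on a Polish space. The type determines her value \(v_\theta\), net of her outside option, and her utility from surplus \(u_\theta\colon[0,\infty)\to\mathbb R\), which is strictly increasing and concave with \(u_\theta(0)=0\). The maps \(\theta\mapsto v_\theta\) and \((\theta,y)\mapsto u_\theta(y)\) are continuous. We call these data a \emph{population}.

Types with \(v_\theta\le0\) abstain, and we record their bids as zero. The others, the \emph{participants}, choose a possibly random bid \(t\in[0,v_\theta]\). A participant gets zero if she loses and
\[
U_\theta(t)\coloneqq u_\theta(v_\theta-t)
\]
if she wins. Any continuous, concave, strictly decreasing \(U\) on \([0,v]\) with \(U(v)=0\) and \(U'(0+)<0\) arises in this way. Every population in this paper satisfies the following.

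\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item \(a\coloneqq\Prob(v_\theta\le0)<1\), and \(\Prob(v_\theta<t)>0\) for every \(t>0\).
\item There is \(K<\infty\) such that \(U_\theta(0)\le K\,|U_\theta'(0+)|\) for every participant.
\end{enumerate}
\end{assumption}

The second part is automatic with finitely many types. With \(u_\theta(y)=y^{r_\theta}\), it says that \(v_\theta/r_\theta\) is bounded above.

``Equilibrium'' always means symmetric Bayes--Nash equilibrium. We identify an equilibrium with the distribution function \(G\) of one bidder's bid, and uniqueness refers to \(G\). The \emph{rank} of a bid \(t\) is \(G(t)\). Write \(W\coloneqq G^{n-1}\) and \(p_0\coloneqq a^{n-1}\), and let \(\bar b\) be the top of the support.

\begin{lemma}\label{lem:basic}
An equilibrium exists. In every equilibrium, \(G(0)=a\), \(G\) is continuous and strictly increasing on \([0,\bar b]\), and a participant's bid almost surely lies in \((0,v_\theta)\) and maximizes \(WU_\theta\). Moreover, with \(B\colon[p_0,1]\to[0,\bar b]\) the inverse of \(W\), the function \(T(p)\coloneqq pB(p)\) is Lipschitz.
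\end{lemma}

The proof is in Appendix~\ref{a:basic}. The number \(T(p)\) is the expected payment needed to win with probability \(p\). Its slope is the value that an analyst who assumes risk neutrality would infer from the bid. Where \(G\) has a positive derivative \(g\), this \emph{pseudo-value} is
\[
\xi(t)\coloneqq T'(W(t))=t+\frac{G(t)}{(n-1)g(t)}.
\]

\begin{definition}
The bid distribution \(G\) is \emph{regular} if \(T\) is convex.
\end{definition}

A risk-neutral bidder maximizes \(vp-T(p)\). Hence, in a risk-neutral equilibrium, \(T\) has a supporting line at almost every point and is convex. Conversely, a convex \(T\) is generated by risk-neutral bidders with values \(T'(p)\) who bid \(B(p)\). Also, if \(Z\coloneqq1/W\), then \(T(p)=pZ^{-1}(1/p)\), so \(G\) is regular if and only if \(Z\) is convex on \((0,\bar b]\). In particular, a log-concave \(G\) is regular.

A second population is \emph{more risk averse} if it has the same distribution of types and the same values, and \(\hat u_\theta=\phi_\theta\circ u_\theta\), where each \(\phi_\theta\) is strictly increasing and weakly concave with \(\phi_\theta(0)=0\). Hats denote objects belonging to the second population.

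\section{Bidding and Risk Aversion}\label{sec:bid}

We start with one bidder and drop the subscript \(\theta\). Since \(\phi(y)/y\) is nonincreasing,
\begin{equation}\label{eq:safe}
\frac{\hat U(x)}{\hat U(b)}\le\frac{U(x)}{U(b)}\qquad\text{for all }0\le x<b<v.
\end{equation}
This is the statement that the higher bid is safer \citep[Corollary~3.4]{pw}. It compares choices at fixed beliefs. Combined with concavity, it also restricts choices when beliefs change.

\begin{lemma}\label{lem:proxy}
Let \(W\) and \(\hat W\) be nondecreasing winning probabilities. Suppose that \(b\) maximizes \(WU\), that \(x\) maximizes \(\hat W\hat U\), and that \(x<b<v\). Define \(s>b\) by \((s-x)/(s-b)=U(x)/U(b)\). Then, for all \(t\in[x,b]\),
\[
W(t)(s-t)\le W(b)(s-b)\qquad\text{and}\qquad\hat W(t)(s-t)\le\hat W(x)(s-x).
\]
\end{lemma}

\begin{proof}
The chord of \(U\) over \([x,b]\) is proportional to \(s-t\). It lies below \(U\) and agrees with it at \(b\), which gives the first inequality. Likewise, the chord of \(\hat U\) is proportional to \(\hat s-t\) for some \(\hat s>b\), and \(\hat W(t)(\hat s-t)\le\hat W(x)(\hat s-x)\). By \eqref{eq:safe}, \(\hat s\ge s\). As \(\hat W(t)\ge\hat W(x)\), the last inequality survives when \(\hat s\) is lowered to \(s\).
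\end{proof}

We call \(s\) the bidder's \emph{proxy value}. Now let \(G\) and \(\hat G\) be equilibria of the two populations. Draw a type \(\theta\) and, given \(\theta\), an old bid \(b\) and a new bid \(x\) from the two strategies. Put
\[
q\coloneqq G(b),\qquad\hat q\coloneqq\hat G(x),\qquad p\coloneqq q^{n-1},\qquad\hat p\coloneqq\hat q^{\,n-1}.
\]
On the event that the type participates, each of \(q\) and \(\hat q\) has density one on \((a,1)\). On the event \(x<b\), Lemma~\ref{lem:proxy} says that, almost surely,
\begin{align}
T(p)-T(r)&\le s\,(p-r)&&\text{for all }r\in[W(x),p],\label{eq:old}\\
\hat T(r)-\hat T(\hat p)&\ge s\,(r-\hat p)&&\text{for all }r\in[\hat p,\hat W(b)].\label{eq:new}
\end{align}
Both schedules are differentiable almost everywhere. Therefore, almost surely on that event,
\begin{equation}\label{eq:slopes}
T'(p)\le s\le\hat T'(\hat p).
\end{equation}
A bidder who becomes more risk averse lowers her bid only by moving to a place where winning probability is, at the margin, at least as expensive.

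\section{Equilibrium Analysis: Bids}\label{sec:bids}

Given \(G\), replace each pseudo-value by the smallest one found at higher bids:
\[
\tau(p)\coloneqq\essinf_{r\in(p,1)}T'(r),\qquad\underline T(p)\coloneqq\int_{p_0}^p\tau(r)\,dr.
\]
Then \(\underline T\) is convex and \(0\le\underline T\le T\), with \(\underline T=T\) if and only if \(G\) is regular.

\begin{theorem}\label{thm:bids}
Maintain Assumption~\ref{ass}.
\begin{enumerate}
\item Let \(G\) be any equilibrium of a population and \(\hat G\) any equilibrium of a more risk-averse population. Then \(\hat T\ge\underline T\). In particular, if \(G\) is regular, then \(\hat G\le G\), so every quantile of bids weakly rises.
\item Let \(G\) be any distribution function on \([0,\bar b]\), possibly with \(G(0)>0\), that is \(C^2\) with a positive derivative on \([0,\bar b]\) and is not regular. Then \(G\) is the unique equilibrium of some population, and some more risk-averse population has a unique equilibrium \(\hat G\) with \(\hat G\ge G\) and \(\hat G\ne G\).
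\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{a:bids}.
\end{proof}

The first part asks nothing of the new equilibrium. It is also robust: if initial pseudo-values never fall by more than \(\Delta\) as the bid rises, then \(\tau\ge T'-\Delta\), and no quantile of bids falls by more than \(\Delta\). To see the logic in the regular case, look at the quantile where bids fall the most. Some bidder must move from about that quantile or higher to below it. Convexity implies that she has moved to where winning probability is strictly cheaper, which Lemma~\ref{lem:proxy} forbids.

For the second part, take an interval on which pseudo-values decrease, and split it into two halves of equal probability. Type \(A\) bids in the lower half. Her willingness to pay for winning probability is high at first and then declines, so competition among \(A\)'s makes \(T\) concave there. Type \(C\) bids in the upper half, and her willingness to pay is constant over the lower half. When \(A\) becomes suitably more risk averse, the two types trade places. Bids in the upper half are unchanged, while in the lower half \(T\) drops to its chord.

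\subsection{Conditions on Primitives}

Regularity can also be checked without solving for an equilibrium.

\begin{proposition}\label{prop:prim}
Suppose that a population satisfies Assumption~\ref{ass} and one of the following.
\begin{enumerate}
\item Each \(u_\theta\) is \(C^1\) on \((0,\infty)\) and, conditional on \(u_\theta\), the distribution function of \(v_\theta\) is concave on \([0,\infty)\).
\item \(u_\theta(y)=y^{r_\theta}\) with \(r_\theta\in(0,1]\), and \((v_\theta,r_\theta)\) has a log-concave density with bounded support.
\end{enumerate}
Then every equilibrium \(G\) is log-concave. Consequently, \(\hat G\le G\) for every equilibrium \(\hat G\) of every more risk-averse population.
\end{proposition}

The proof is in Appendix~\ref{a:prim}. The first case covers the usual laboratory design, in which values are drawn uniformly and independently of subjects' preferences. The second is a version of the constant relative risk aversion (CRRA) model of \citet{csw82}. In both cases the increase in risk aversion may depend on the bidder's value and may leave the parametric family.

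\section{Equilibrium Analysis: Revenue}\label{sec:rev}

We now drop regularity. Let \(R\) and \(\hat R\) be expected revenue in the two equilibria. Let \(\hat L>0\) be the expected average of the \(n-1\) lowest bids in the new equilibrium.

\begin{theorem}\label{thm:rev}
Maintain Assumption~\ref{ass}.
\begin{enumerate}
\item For any equilibrium of a population and any equilibrium of a more risk-averse population,
\[
R-\hat R\le\hat R-\hat L.
\]
In particular, \(\hat R>R/2\).
\item For every \(n\ge2\) and \(\delta>0\), there is a population with finitely many types, in which all participants have the same value, and a more risk-averse population, such that both equilibria are unique, \(\hat G\ge G\), and
\[
\hat R<\left(\tfrac12+\delta\right)R.
\]
The two populations differ in a single type, whose share among participants is less than \(\delta\).
\end{enumerate}
\end{theorem}

\begin{proof}
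See Appendix~\ref{a:rev}.
\end{proof}

The seller loses at most the expected gap between the winning bid and the average losing bid in the new equilibrium. The reason is that large reductions in bids create dispersion. A bidder who cuts her bid sharply has a proxy value far above her new bid. By \eqref{eq:slopes}, she is content there only if rival bids are sparse nearby, and each sparse stretch of bids is paid for by every winner who bids above it. The proof makes this accounting exact by charging each reduction to pairs of bidders, using a convex envelope of the kind familiar from ironing \citep{myerson}.

In the extremal examples, nearly all participants initially bid close to their common value. The small group that bids lowest then becomes more risk averse and moves to the top. The order of the other types essentially reverses, and bids spread out over the whole range. With two bidders, the construction brings \(\hat R/R\) arbitrarily close to \(1/(1+a)\). For any \(n\), the ratio approaches one half as participation becomes rare.

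\subsection{Constant Relative Risk Aversion}

The constructions above use utility functions with kinks, but revenue can fall without them. Let \(n=2\) and \(a=1/4\). With probability \(3/4-\pi\), a bidder is risk neutral with value \(1\). With probability \(\pi\), she has value \(3/4\) and utility \(y^{1-\rho}\), where \(\rho\in(1/4,1)\). Put \(k\coloneqq1/(1-\rho)\), and let the bid at rank \(q\in[1/4,1]\) be
\[
B(q)=\max\left\{1-\frac1{4q},\ \frac34-\kappa q^{-k}\right\}.
\]
The two terms are indifference curves of the two types. The second minus the first is \(q^{-k}(\psi(q)-\kappa)\), where \(\psi(q)\coloneqq(q^{k-1}-q^k)/4\) has a single peak at \(q=\rho\). For small \(\pi\), choose \(\kappa\) so that \(\{\psi>\kappa\}\) has length \(\pi\). Assigning that interval of ranks to the risk-averse type gives an equilibrium, which is unique by Lemma~\ref{lem:unique}. Since \(\psi''(\rho)=-(k-1)\rho^{k-3}/4\),
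\[
R=\frac9{16}+2\int_{1/4}^1q^{1-k}(\psi(q)-\kappa)^+\,dq=\frac9{16}+\frac{\pi^3}{24\rho(1-\rho)}+o(\pi^3).
\]
For small \(\pi\), raising relative risk aversion from \(\rho=1/3\) to \(\rho=1/2\) strictly lowers revenue.

\appendix

\section{Omitted Proofs}

\subsection{Lemma~\ref{lem:basic} Proof}\label{a:basic}

\begin{proof}
Take an equilibrium. By Assumption~\ref{ass}, \(G(t)>0\) for \(t>0\). Hence every participant earns a positive payoff and bids below her value. If participants' bids had an atom, a slightly higher bid would win with discretely higher probability and be a profitable deviation. Thus \(G(0)=a\), \(G\) is continuous on \([0,\infty)\), and a bid \(t\) wins with probability \(W(t)\).

Let \(b\) be optimal for \(\theta\), and let \(t<b\). The line through the graph of \(U_\theta\) at \(t\) and \(b\) vanishes at some \(s\), and \(s\le K\) by concavity. Optimality gives \(W(t)(s-t)\le W(b)(s-b)\), so
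\[
bW(b)-tW(t)\le K\left(W(b)-W(t)\right).
\]
By continuity, this holds for every \(b>0\) in the support and every \(t<b\). The left side is positive, so the support has no gaps. The inequality then says that the increasing function \(T\) is \(K\)-Lipschitz.

For existence, restrict bids to multiples of \(1/k\). As values are at most \(K\), there are finitely many bids, and Kakutani's theorem, applied to the bid distribution, gives a symmetric equilibrium. Let \((\theta_k,b_k,p_k)\) be the type, bid, and winning probability of a participant in it. The laws of these triples are tight. Passing to a subsequence and using Skorokhod's representation, we may assume that they converge almost surely to some \((\theta,b,p)\), where \(\theta\) is again distributed as a participant's type. Let \(G(t)\coloneqq a+(1-a)\Prob(b\le t)\).

Taking limits, with deviations to grid points just above continuity points of \(G\), gives
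\[
p\le G(b)^{n-1}\qquad\text{and}\qquad pU_\theta(b)\ge G(t)^{n-1}U_\theta(t)\quad\text{for all }t\in[0,v_\theta).
\]
The last expression is positive for \(t>0\), so \(b<v_\theta\). Taking \(t=b\) yields \(p=G(b)^{n-1}\). By symmetry, \((1-a)\E p_k=(1-a^n)/n\) for every \(k\). Hence
\[
(1-a)\,\E\,G(b)^{n-1}=\int_a^1q^{n-1}\,dq.
\]
An atom of \(b\) would make the left side strictly larger. So there are no ties, and the conditional law of \(b\) given \(\theta\) is an equilibrium strategy.
\end{proof}

\subsection{Uniqueness in the Examples}

\begin{lemma}\label{lem:unique}
Suppose there are ranks \(0<q_-<q_+\le1\), with \(q_-\ge a\), and a finite set \(F\) of types that occupies exactly the ranks \((q_-,q_+)\) in every equilibrium. Suppose that every other participant has a single rank, the same in every equilibrium. Then the equilibrium is unique. In particular, it is unique when there are finitely many types.
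\end{lemma}

\begin{proof}
With finitely many types, \(a>0\) by Assumption~\ref{ass}, and we take \(q_-=a\) and \(q_+=1\). In general, let \(G\) and \(\hat G\) be two equilibria, and use the notation of \S\ref{sec:bid} with each \(\phi_\theta\) the identity.

For almost every \(p\notin[q_-^{n-1},q_+^{n-1}]\), one type bids \(B(p)\) in the first equilibrium and \(\hat B(p)\) in the second. By \eqref{eq:slopes}, \(T(p)>\hat T(p)\) then implies \(T'(p)\le\hat T'(p)\), and symmetrically. So \(|T-\hat T|\) is nonincreasing on each of the two outer intervals. It follows that the quantiles of \(G\) and \(\hat G\) agree up to \(q_-\), and it suffices to show that they agree on \([q_-,q_+]\).

We use a counting argument in the spirit of \citet{dg}. Let \(\gamma\coloneqq\hat W/W\) and \(S\coloneqq\{t>0\colon\gamma(t)>1\}\). The functions \(G\) and \(\hat G\) agree at the endpoints of each component of \(S\), so \(\Prob(b\in S)=\Prob(x\in S)\). If \(\Pi_\theta\) and \(\hat\Pi_\theta\) are a participant's two equilibrium payoffs, optimality gives
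\[
\gamma(b)\le\hat\Pi_\theta/\Pi_\theta\le\gamma(x).
\]
Thus \(b\in S\) implies \(x\in S\), and the two events coincide almost surely. Consequently, \(\gamma(x)>1\) almost surely implies \(\gamma(x)\ge\hat\Pi_\theta/\Pi_\theta>1\).

These payoff ratios take finitely many values on \(F\). Hence, on the interval of bids that \(F\) fills under \(\hat G\), the continuous function \(\gamma\) omits some interval \((1,1+\eta)\). It equals one at the left endpoint, so it is at most one throughout. The quantiles of \(\hat G\) are therefore at least those of \(G\) on \([q_-,q_+]\). Exchanging the two equilibria gives equality.
\end{proof}

\subsection{Theorem~\ref{thm:bids} Proof}\label{a:bids}

\begin{proof}[Proof of part (1)]
Let \(\underline B(r)\coloneqq\underline T(r)/r\), with \(\underline B(p_0)=0\). This function is continuous and \(0\le\underline B\le B\). Suppose that \(\delta\coloneqq\max(\underline B-\hat B)>0\), and let \(p^*>p_0\) attain the maximum. Then
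\begin{equation}\label{eq:touch}\tag{A1}
\hat T(r)\ge\underline T(r)-\delta r\quad\text{for all }r,\qquad\text{with equality at }r=p^*.
\end{equation}
Choose \(p_1\in(p_0,p^*)\) so close to \(p^*\) that \(\underline B(p_1)>\hat B(p^*)\) and \(\tau(p_1)>\tau(p^*-)-\delta\).

The events \(\{p>p_1\}\) and \(\{p_0<\hat p<p^*\}\) involve only participants, and their probabilities add to more than \(1-a\). So they occur together with positive probability. When they do,
\[
x<\hat B(p^*)<B(p_1)<b.
\]
By \eqref{eq:slopes}, almost surely on this event \(s\ge T'(p)\ge\tau(p_1)\). On the other hand, \eqref{eq:new} at \(r=p^*\), together with \eqref{eq:touch}, gives
\[
s\le\frac{\hat T(p^*)-\hat T(\hat p)}{p^*-\hat p}\le\frac{\underline T(p^*)-\underline T(\hat p)}{p^*-\hat p}-\delta\le\tau(p^*-)-\delta.
\]
This contradicts the choice of \(p_1\).
\end{proof}

\begin{proof}[Proof of part (2)]
We have \(\xi=t-Z/Z'\) and \(\xi'=ZZ''/(Z')^2\). As \(G\) is not regular, there is an interval \([c_0,c_2]\subset(0,\bar b)\) on which \(\xi\) is strictly decreasing and \(Z\) is strictly concave. Choose \(c_1\) with \(G(c_1)-G(c_0)=G(c_2)-G(c_1)\). Let \(V\) be the zero of the line through the graph of \(Z\) at \(c_0\) and \(c_1\), so that \(\xi(c_1)<V<\xi(c_0)\). Fix \(\varepsilon>0\) so small that the strictly increasing function \(\nu(t)\coloneqq t+\varepsilon G(t)\) satisfies \(\nu\le\xi\). Put \(v^*\coloneqq\nu(c_2)\), and note that \(v^*\le\xi\) on \([c_0,\bar b]\). Fix \(H>\max\xi\).

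We describe a participant with value \(v\) by a bounded nonincreasing function \(\sigma\) on \([0,v)\) that equals \(v\) near \(v\). It determines \(U\) up to scale through
\[
(\log U)'(t)=-\frac1{\sigma(t)-t}.
\]
This \(U\) is strictly decreasing and vanishes at \(v\). It is concave, because its tangent at \(t\) vanishes at \(\sigma(t)\) and \(\sigma\) is nonincreasing. Below \(\bar b\), the derivative of \(WU\) has the sign of \(\sigma-\xi\).

The population has mass \(G(0)\) of abstainers. It has types \(\theta\in(0,c_0)\cup(c_2,\bar b)\), distributed according to \(dG\), and two types \(A\) and \(C\), each of mass \(G(c_1)-G(c_0)\). Their values and functions \(\sigma\) are as follows, where \(H'>H+c_0\) is chosen below.
\[
\begin{array}{lll}
\text{type}&\text{value}&\sigma\\ \hline
\theta<c_0&\nu(\theta)&H+\theta\text{ below }\theta;\quad\nu(\theta)\text{ above }\theta\\
A&v^*&H+c_0\text{ below }c_0;\quad\xi\text{ on }(c_0,c_1);\quad v^*\text{ above }c_1\\
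C&v^*&H+c_0\text{ below }c_0;\quad V\text{ on }(c_0,c_1);\quad\xi\text{ on }(c_1,c_2);\quad v^*\text{ above }c_2\\
\theta>c_2&\nu(\theta)&H'+\theta\text{ below }\theta;\quad\nu(\theta)\text{ above }\theta
\end{array}
\]
Against \(G\), it is optimal for type \(\theta\) to bid \(\theta\) and for \(A\) to bid anywhere in \([c_0,c_1]\). On that interval \(U_C\) is proportional to the chord of \(Z\), so \(WU_C\) takes equal values at the endpoints and smaller values inside. Hence every bid in \([c_1,c_2]\) is optimal for \(C\). Letting \(A\) and \(C\) randomize over their intervals according to \(G\) shows that \(G\) is an equilibrium.

Now change only type \(A\). Normalize \(U_A(c_1)=U_C(c_1)=1\), and set
\[
\phi(y)\coloneqq\begin{cases}U_C\left(U_A^{-1}(y)\right)&\text{if }y\le1,\\ 1+\eta(y-1)&\text{if }y>1.\end{cases}
\]
Since \(U_A\) is affine on \([c_1,v^*]\), \(\phi\) is strictly increasing and concave for small \(\eta>0\). For small \(\eta\) we also have \(\hat U_A\coloneqq\phi\circ U_A\le U_C\), with equality on \([c_1,v^*]\). The associated function \(\hat\sigma_A\) is bounded, and \(\hat\sigma_A\ge\sigma_A\) by \eqref{eq:safe}. Take \(H'>\sup\hat\sigma_A\). Both populations satisfy Assumption~\ref{ass}.

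Obtain \(\hat Z\) from \(Z\) by substituting the chord on \([c_0,c_1]\), and let \(\hat G\coloneqq\hat Z^{-1/(n-1)}\). Then \(\hat G\ge G\), strictly on \((c_0,c_1)\). The new pseudo-value on that interval is \(V\), which lies between \(\nu(c_1)\) and \(H\), so each type \(\theta\) still bids \(\theta\). The function \(\hat WU_C\) is maximal on all of \([c_0,c_2]\). Hence \(C\) is willing to take \([c_0,c_1]\). Since \(\hat U_A\le U_C\) with equality on \([c_1,c_2]\), \(A\) is willing to take \([c_1,c_2]\). So \(\hat G\) is an equilibrium of the new population.

Finally, if two types satisfy \(v_1\le v_2\) and \(\sigma_1<\sigma_2\) on \([0,v_1)\), then \(U_2/U_1\) is strictly increasing there, and the second type bids at least as much as the first in any equilibrium. In both populations, this orders the types \(\theta\) among themselves and places \(A\) and \(C\) above every \(\theta<c_0\) and below every \(\theta>c_2\). Thus type \(\theta\) has rank \(G(\theta)\) in every equilibrium, and Lemma~\ref{lem:unique} applies with \(F=\{A,C\}\).
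\end{proof}

\subsection{Proposition~\ref{prop:prim} Proof}\label{a:prim}

\begin{proof}
In both cases, \(u_\theta/u_\theta'\) is a continuous, strictly increasing bijection of \((0,\infty)\). Let \(y_\theta\) be its inverse, and define
\[
\Phi(t,m)\coloneqq\Prob\left(v_\theta\le t+y_\theta(m)\right),\qquad t\ge0,\ m>0.
\]
In both cases the event \(v_\theta=t+y_\theta(m)\) is null.

\begin{claim}\label{cl:phi}
Let \(t_0<t_1\) and \(0<\Phi(t_0,m)<\Phi(t_1,m)\). Then \(\Phi(t_0,m')<\Phi(t_0,m)\) for all \(m'<m\). If \(t_0>0\), the left derivative of \(\log\Phi(\cdot,m)\) at \(t_0\) strictly exceeds its average slope on \([t_0,t_1]\).
\end{claim}

\begin{proof}
For the second assertion, it suffices to show that \(\log\Phi(\cdot,m)\) is concave and is not affine on \([t_0,t_1]\).

In case (1), a concave distribution function is strictly increasing until it reaches one. As \(\Phi(t_0,m)<1\), the first assertion follows. Moreover, \(\Phi(\cdot,m)\) is a mixture of concave functions. So it is log-concave and is not an increasing exponential on any interval.

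In case (2), \(y_\theta(m)=r_\theta m\). The line \(v=t_0+rm\) meets the interior of the convex support, which gives the first assertion. Log-concavity is preserved under marginalization \citep{prekopa}, so \(v_\theta-r_\theta m\) has a log-concave density \(f\) and a log-concave distribution function. Suppose the logarithm of the latter were affine on \([t_0,t_1]\) with slope \(k>0\). At an interior point \(c\) we would have \(f(c)=k\Phi(c,m)\), and \(f(t)\le f(c)e^{k(t-c)}\) for all \(t<c\). Integrating over \(t<c\) forces equality almost everywhere, contrary to bounded support.
\end{proof}

Fix an equilibrium, and let \(D(m)\) be the nonempty compact set of maximizers of \(\log W(t)-t/m\) over \(t\ge0\). Take \(t\in D(m)\). If \(v_\theta>t+y_\theta(m)\), the concave function \(\log U_\theta\) has slope greater than \(-1/m\) at \(t\), so type \(\theta\) strictly prefers \(t\) to every lower bid. If \(v_\theta<t+y_\theta(m)\), every higher bid is either infeasible or, by the same reasoning, strictly worse than \(t\). Participants' bids have no atoms, so
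\[
G(t)=\Phi(t,m)\qquad\text{for all }t\in D(m).
\]

Suppose that \(G\) is not log-concave. Then the concave envelope of \(\log W\) has an affine piece with positive slope, so some \(D(m)\) contains two points \(t_0=\min D(m)<t_1\). The average slope of \(\log\Phi(\cdot,m)\) on \([t_0,t_1]\) is \(1/((n-1)m)\).

For \(m'<m\), pick \(t'\in D(m')\). Comparing the two maximization problems gives \(t'\le t_0\), and Claim~\ref{cl:phi} excludes equality. In particular, \(t_0>0\). As \(m'\uparrow m\), limit points of \(t'\) lie in \(D(m)\), so \(t'\to t_0\). Since \(\Phi(t',m)\ge\Phi(t',m')=G(t')\),
\[
\log\Phi(t_0,m)-\log\Phi(t',m)\le\log G(t_0)-\log G(t')\le\frac{t_0-t'}{(n-1)m'}.
\]
The left derivative at \(t_0\) is therefore at most \(1/((n-1)m)\), contradicting Claim~\ref{cl:phi}. So \(G\) is log-concave, hence regular, and Theorem~\ref{thm:bids} applies.
\end{proof}

\subsection{Theorem~\ref{thm:rev} Proof}\label{a:rev}

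\begin{proof}[Proof of part (1)]
For a draw \((\theta,b,x)\) as in \S\ref{sec:bid}, let \(m\coloneqq s-x\) if \(x<b\), and \(m\coloneqq0\) otherwise. Let \(\hat\beta(z)\coloneqq\hat B(z^{n-1})\) be the new bid at rank \(z\). Since \(\hat T'(\hat p)=x+\hat p\hat B'(\hat p)\), \eqref{eq:slopes} implies that, for almost every participant,
\begin{equation}\label{eq:markup}\tag{A2}
m\le\frac{\hat q\,\hat\beta'(\hat q)}{n-1}.
\end{equation}
Take two independent draws, indexed by \(1\) and \(2\). When both participate, their old bids are almost surely distinct, and so are their new bids. Let \(M\) be the value of \(m\) for the draw with the lower \emph{new} bid.

\begin{claim}\label{cl:charge}
For almost every first draw,
\[
p_1(b_1-x_1)^+\le(n-1)\,\E_2\left[q_2^{n-2}M\,\one\{0<b_2<b_1\}\right],
\]
where \(\E_2\) integrates over the second draw.
\end{claim}

\begin{proof}
We may assume that \(x_1<b_1\). On \([W(x_1),p_1]\), let \(h(r)\coloneqq T(r)-x_1r\), and let \(\Gamma\) be the greatest convex minorant of \(h\). It is Lipschitz and agrees with \(h\) at the endpoints, where \(h\) equals \(0\) and \(p_1(b_1-x_1)\). Write \(\Gamma'\) for its left derivative.

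Consider any draw \(i\) with \(x_i\le x_1<b_i\le b_1\). We show that
\begin{equation}\label{eq:env}\tag{A3}
\Gamma'(p_i)\le m_i.
\end{equation}
By \eqref{eq:old} and \(s_i-x_1\le m_i\), we have \(h(p_i)-h(r)\le m_i(p_i-r)\) for all \(r\in[W(x_1),p_i]\). Suppose that \(m_i<k<\Gamma'(p_i)\). Then no minimizer of \(h(r)-kr\) lies strictly below \(p_i\). But every such minimizer also minimizes \(\Gamma(r)-kr\), and all minimizers of the latter lie strictly below \(p_i\). This contradiction proves \eqref{eq:env}.

Now let the second draw satisfy \(x_1<b_2<b_1\). If \(x_2<x_1\), then \eqref{eq:env} with \(i=2\) gives \(\Gamma'(p_2)\le m_2=M\). If \(x_2>x_1\), then convexity and \eqref{eq:env} with \(i=1\) give \(\Gamma'(p_2)\le\Gamma'(p_1)\le m_1=M\). Finally, substituting \(r=q_2^{n-1}\),
\[
p_1(b_1-x_1)=\int_{W(x_1)}^{p_1}\Gamma'(r)\,dr=(n-1)\,\E_2\left[q_2^{n-2}\,\Gamma'(p_2)\,\one\{x_1<b_2<b_1\}\right].
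\]
As \(M\ge0\), the claim follows.
\end{proof}

Run both auctions with the same \(n\) draws. The new winning bid is at least the new bid of the old winner, so \(R-\hat R\le n\,\E[p_1(b_1-x_1)^+]\). By Claim~\ref{cl:charge},
\begin{align*}
R-\hat R&\le n(n-1)\,\E\left[\min\{q_1,q_2\}^{n-2}M\,\one\{0<b_2<b_1\}\right]\\
&=n(n-1)\,\E\left[\min\{q_1,q_2\}^{n-2}m_1\,\one\{0<x_1<x_2\}\right].
\end{align*}
The equality holds because \(\min\{q_1,q_2\}^{n-2}M\) is symmetric in the two draws, so each expectation is half of its integral over the event that both participate.

Given a participating first draw, the event \(x_2>x_1\) has probability \(1-\hat q_1\). Among events of that probability, the integral of \(q_2^{n-2}\) is largest on \(\{q_2>\hat q_1\}\). Therefore
\[
(n-1)\,\E_2\left[q_2^{n-2}\,\one\{x_2>x_1\}\right]\le1-\hat q_1^{\,n-1}.
\]
Combining this with \eqref{eq:markup},
\begin{align*}
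R-\hat R\le n\,\E\left[m\left(1-\hat q^{\,n-1}\right)\right]&\le\frac n{n-1}\int_a^1(z-z^n)\,d\hat\beta(z)\\
&=\frac n{n-1}\int_0^\infty\left(\hat G(t)-\hat G(t)^n\right)dt=\frac n{n-1}\left(\hat R-\E x\right).
\end{align*}
Since \(n\,\E x=\hat R+(n-1)\hat L\), the last expression equals \(\hat R-\hat L\).
\end{proof}

\begin{proof}[Proof of part (2)]
Fix \(a\in(0,1)\) and an integer \(N\ge6\). For \(j=0,\dots,N\), put
\[
q_j\coloneqq a+\frac{j(1-a)}N,\qquad z_j\coloneqq q_j^{1-n}.
\]
Call the ranks \([q_{j-1},q_j]\) \emph{block} \(j\). For small \(\varepsilon>0\), define on \([0,1]\) the concave, strictly decreasing function
\[
Y(t)\coloneqq\min\left\{z_0-\varepsilon t,\ \frac{1-t}\varepsilon\right\}.
\]
Then \(Y(0)=z_0\) and, for \(j\ge1\), \(Y(t_j)=z_j\) at \(t_j\coloneqq1-\varepsilon z_j\). Let \(\ell\) be the affine function that agrees with \(Y\) at \(0\) and \(t_{N-2}\), and let \(\hat Y\coloneqq\min\{Y,\ell\}\). Thus \(\hat Y=\ell\) up to \(t_{N-2}\), and \(\hat Y=Y\) afterward. Define bid distributions on \([0,t_N]\) by \(W=1/Y\) and \(\hat W=1/\hat Y\). Then \(G(0)=\hat G(0)=a\) and \(\hat G\ge G\).

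A mass \(a\) abstains, and all participants have value one. Their types are listed below, each with the mass of the blocks assigned to it. Here \(\lambda_j\coloneqq Y(t_{j-1})/\ell(t_{j-1})\ge1\).
\[
\begin{array}{llll}
\text{type}&U&\text{old blocks}&\text{new blocks}\\ \hline
A&Y&1,\ 2&N-1,\ N\\
j\in\{3,\dots,N-2\}&\min\{Y,\lambda_j\ell\}&j&N-j\\
C&\hat Y&N-1,\ N&1,\ N-2
\end{array}
\]
Each \(U\) is at most \(Y\), with equality at the bids in its old blocks. For type \(j\), this is because \(Y/\ell\) is nonincreasing on \([t_1,1)\). So \(WU\le1\), with equality at the assigned bids, and \(G\) is an equilibrium.

Make only type \(A\) more risk averse:
\[
\hat U_A\coloneqq\min\left\{Y,\ z_{N-2}+\eta\,(Y-z_{N-2})\right\}.
\]
For \(\eta>0\) small enough given \(\varepsilon\), we have \(\hat U_A\le\hat Y\), with equality on \([t_{N-2},1]\). So the new blocks of \(A\) are optimal against \(\hat G\). Type \(C\) is indifferent among all bids in the support. For type \(j\), we have \(U_j\le\lambda_j\hat Y\), and it remains to check that \(Y\ge\lambda_j\ell\) at the new bids in block \(N-j\).

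At those bids, \(z_{N-3}\le\ell\le z_{N-j-1}\). Hence they stay bounded away from one as \(\varepsilon\to0\), and \(Y\to z_0\) uniformly on them. Also, \(\lambda_j\to z_{j-1}/z_{N-2}\). The required inequality thus holds for small \(\varepsilon\), provided that \(z_0z_{N-2}>z_{j-1}z_{N-j-1}\). This follows from
\[
q_{j-1}q_{N-j-1}-q_0q_{N-2}=(j-1)(N-j-1)\left(\frac{1-a}N\right)^2>0.
\]
So \(\hat G\) is an equilibrium of the new population. Both equilibria are unique by Lemma~\ref{lem:unique}, and the share of \(A\) among participants is \(2/N\).

As \(\varepsilon\to0\), the old bid at every rank \(q>a\) tends to one, and the new bid tends to \(\min\{1,(z_0-q^{1-n})/(z_0-z_{N-2})\}\). Letting \(N\to\infty\) next,
\[
\frac{\hat R}R\longrightarrow\int_a^1\frac{a^{1-n}-q^{1-n}}{a^{1-n}-1}\cdot\frac{nq^{n-1}}{1-a^n}\,dq.
\]
For \(n=2\), this equals \(1/(1+a)\). For any \(n\), substitute \(q=a+(1-a)y\) and let \(a\uparrow1\). The integral tends to \(\int_0^1y\,dy=1/2\). Choosing \(a\), \(N\), \(\varepsilon\), and \(\eta\) in that order completes the proof.
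\end{proof}

\end{document}
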